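# The Price of Skipping the Warmup in Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimental design algorithms for logistic bandits begin with a warmup, because the best design depends on the unknown parameter $\theta_*$. When $\theta_*$ is known, the $H$-optimal design of Mason, Jun and Jain (2022) has value at most $d/4$. We determine the exponential order of its worst-case value when only a bound $\|\theta_*\|\le S$ is known. As $d\to\infty$, for every $S\gg\log d$, this value is $\exp((1+o(1))\,dR(S/d))$, where
$$R(s)=\tfrac12\Big(1+s-\sqrt{1+s^2}+\log\tfrac{1+\sqrt{1+s^2}}{2}\Big).$$
The same rate governs the non-adaptive estimation of all mean rewards by any estimator. It also gives the number of samples needed to round a design for all parameters at once, which had been assumed to be $O(d)$. Finally, we address the open question of how long the warmup algorithm WAR probes in more than one dimension. In the worst case it probes $S^{(1/2+o(1))d}$ arms as $d,S\to\infty$, and it can be exponentially slower than the naive warmup.

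## 1 Introduction

Many linear bandit algorithms choose their samples by solving an experimental design problem. The Kiefer–Wolfowitz theorem (1960) provides one distribution over the arms whose largest prediction variance is $d$, whatever the parameter. This distribution can be rounded to $O(d)$ samples with a constant-factor loss.

With binary rewards, the usual model is $y\sim\mathrm{Bernoulli}(\mu(x^\top\theta_*))$, where $\mu(z)=1/(1+e^{-z})$. The information in a sample now depends on $\theta_*$, and it can be as small as $1/\kappa$, where $\kappa\asymp e^S$. The regret bound of Filippi et al. (2010) is proportional to $\kappa$. Faury et al. (2020), Abeille et al. (2021) and Jun et al. (2021) moved this factor into lower order terms.

Mason, Jun and Jain (2022) obtain a leading term of order $\sqrt{d\dot\mu T\log|\mathcal X|}$ with their algorithm HOMER. It runs a warmup, solves an $H$-optimal design at the resulting estimate, and rounds the solution. They also propose an adaptive warmup, WAR, and analyze its probing phase for $d=1$. We ask how far these ingredients can be pushed. Related work is reviewed in the supplement.

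**The exact rate without warmup** (Section 2). We find the exponential rate of the best $H$-design that does not depend on $\theta_*$. To our knowledge, the previously available upper bounds were $O(d\kappa)$, from the linear design, and $O(S)^d$, from covering the ball. The answer moves from $\kappa^{1/2+o(1)}$ when $\log d\ll S\ll d$ to $(S/d)^{(1/2+o(1))d}$ when $S\gg d$. One explicit family of arm sets is extremal throughout.

**Rounding for all parameters** (Section 2). HOMER is stated with a rounding procedure that is valid for every parameter and needs $O(d)$ samples at constant tolerance. We show that no such procedure exists. The required number of samples has the same rate $dR(S/d)$.

**The cost of WAR** (Section 3). We give upper and lower bounds on the probing phase whose exponents match as the dimension grows.

**A weighted incidence inequality** (Section 4). The main difficulty is to show that no arm set is substantially worse than our examples. We do this through a lower bound on weighted near-incidences between points and hyperplanes.

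## 2 Experimental Design without Warmup

The arm set $\mathcal X$ is a finite subset of the unit ball of $\mathbb R^d$, and $\|\theta_*\|\le S$ with $S\ge1$.

**Notations.** For a distribution $\lambda$ on $\mathcal X$ and for arms $x_1,\dots,x_n$, let
$$H_\lambda(\theta)=\sum_x\lambda_x\dot\mu(x^\top\theta)xx^\top,\qquad H_n(\theta)=\sum_{k\le n}\dot\mu(x_k^\top\theta)x_kx_k^\top .$$
We set $\|x\|_{H^{-1}}^2=\sup\{1/v^\top Hv:v^\top x=1\}$ for $x\neq0$, which also covers singular $H$. The function $\dot\mu$ is even, decreases in $|z|$, and satisfies $\dot\mu(z)\le\min\{1/4,e^{-|z|}\}$. Its logarithm is 1-Lipschitz.

**Experimental design.** The worst-case value of the $H$-design without warmup is
$$\bar h(d,S)=\sup_{\mathcal X}\min_\lambda\max_{\|\theta\|\le S}\max_{x\in\mathcal X}\ \dot\mu(x^\top\theta)^2\|x\|^2_{H_\lambda(\theta)^{-1}} .$$
Let $\bar\ell(d,S)$ be the same quantity with $\dot\mu$ in place of $\dot\mu^2$, so that $\bar h\le\bar\ell/4$. Every arm set then has a design $\lambda^\circ$ with
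$$H_\lambda(\theta)\preceq\bar\ell\,H_{\lambda^\circ}(\theta)\qquad\text{for all }\lambda\text{ and all }\|\theta\|\le S. \tag{1}$$

Let $\bar n(d,S)$ be the least positive integer with the following property. For every $\mathcal X$, every $\lambda$ and every $n\ge\bar n$, there are $n$ arms, possibly repeated, such that
$$H_n(\theta)\succeq\tfrac n2H_\lambda(\theta)\qquad\text{for all }\|\theta\|\le S. \tag{2}$$

**The rate.** The function in the abstract is
$$R(s)=\min_{0\le t<1}\Big\{\frac s2(1-t)-\frac12\log(1-t^2)\Big\}. \tag{3}$$
The minimizer $t(s)$ solves $t/(1-t^2)=s/2$. The derivative $R'(s)=(1-t(s))/2$ lies between $1/(2+2s)$ and $1/2$, so
$$\tfrac12\log(1+s)\le R(s)\le s/2. \tag{4}$$

**Theoretical Guarantees.**

**Theorem 1.** *Let $F$ be any of $\bar h,\bar\ell,\bar n$. For all $d\ge5$ and $S\ge1$,*
$$F(d,S)\ge\frac{e^{(d-4)R(S/d)}}{700\sqrt d}.$$
*For every $\varepsilon>0$ there are $C$ and $d_0$ such that, for all $d\ge d_0$ and $S\ge1$,*
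$$F(d,S)\le d^{C}e^{(1+\varepsilon)dR(S/d)} .$$

The rate also holds in finite samples, with no restriction on the estimator.

**Theorem 2.** *Let $0<\eta,\delta\le1/10$. Consider choosing $n$ arms in advance and then estimating every $\mu(x^\top\theta_*)$, $x\in\mathcal X$, to within $\eta$, with probability at least $1-\delta$ for every $\|\theta_*\|\le S$.*

*(i) For $d\ge5$, some arm set requires $n\ge c\,d^{-1/2}e^{(d-4)R(S/d)}\eta^{-2}\log(1/\delta)$, where $c>0$ is absolute.*

*(ii) For $d\ge d_0(\varepsilon)$, on every arm set, $d^{C(\varepsilon)}e^{(1+\varepsilon)dR(S/d)}\eta^{-2}\log(1/\delta)$ samples suffice.*

**Remark 1.** A model with $d$ covariates and $d$ coefficients, all of order one, has $S\asymp d$ once the arms are normalized. At $S=d$ the price is about $e^{0.387d}$, whereas $\kappa\asymp e^d$.

**Remark 2.** The lower bound on $\bar n$ does not invalidate the regret bound of HOMER. After the warmup it is enough to round at the current estimate, which changes only constants.

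## 3 The Cost of Accepts and Rejects

WAR has fixed parameters $0<L<U$ and $r>1$, and a confidence level $\delta\le1/2$. After $N$ pulls of an arm $x$ with empirical mean $\hat\mu_x$, it uses the width
$$B_x=\sqrt{2\hat\mu_x(1-\hat\mu_x)c_N/N}+3c_N/N,\qquad c_N=\log(3|\mathcal X|N(N+1)/\delta).$$
Its confidence interval $[L_x,U_x]$ for $|x^\top\theta_*|$ is the range of $|z|$ over $\{z:|\mu(z)-\hat\mu_x|\le B_x\}$. With probability at least $1-\delta$, all these intervals are correct (Mnih et al. 2008).

To *probe* $x$ is to pull it until it is accepted ($U_x<U$) or rejected ($L_x>L$). Iteration $m$ probes $O(d\log\log d)$ active arms, reusing earlier results, and the loop stops if all of them are accepted. Otherwise WAR forms
$$C_m=\{\|\theta\|\le S:\ |x^\top\theta|\in[L_x,U_x]\text{ for every probed }x\}.$$
An arm stays active only if $|x^\top\theta|<L/r$ for some $\theta\in C_m$. The loop also ends if no arm is active.

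**Theorem 3.** *For every $\varepsilon>0$ there are $C$ and $d_0$, depending only on $\varepsilon,L,U,r$, such that the following hold.*

*(i) For $d\ge d_0$ and $S\ge1$, every run of WAR probes at most $(CS)^{(1/2+\varepsilon)d}$ arms. Each probe takes $O(\log(|\mathcal X|/\delta))$ pulls.*

*(ii) For $d\ge3$ and $S\ge C$, there is an instance with at least $(S/C)^{(d-2)/2}$ arms on which WAR probes every arm with probability at least $1-\delta$.*

For a large constant $S$, the naive warmup takes $\mathrm{poly}(d)$ samples, while WAR can take $e^{\Omega(d)}$. Mason et al. show that the planning phase of WAR is never worse than the naive warmup. That guarantee cannot be extended to the whole algorithm.

## 4 On the Source of the Rate

A *configuration* is a probability measure $\nu$ on finitely many indices, together with vectors $x_i,\theta_i,v_i\in\mathbb R^d$ satisfying
$$\|x_i\|,\|\theta_i\|\le1,\qquad\theta_i^\top x_i=0,\qquad v_i^\top x_i=1.$$
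We write $\mathbb E_\nu$ for expectation over independent $i,j\sim\nu$, and $\nu_I$ for $\nu$ conditioned on $I$. Put
$$u_{ij}=\theta_i^\top(x_j-x_i),\qquad\mathcal E(\nu)=\mathbb E_\nu\big[(v_i^\top x_j)^2e^{-S|u_{ij}|}\big].$$
By duality, the upper bounds of Section 2 reduce to the next theorem. It places no bound on $\|v_i\|$.

**Theorem 4.** *For every $\varepsilon>0$ there are $C$ and $d_0$ such that, for $d\ge d_0$ and $S\ge1$, every configuration satisfies*
$$\mathcal E(\nu)\ge d^{-C}e^{-(1+\varepsilon)dR(S/d)}.$$

**Intuition.** Let $y_i=(x_i+\theta_i)/\sqrt2$ and $z_i=(x_i-\theta_i)/\sqrt2$. Both lie in the unit ball, and
$$u_{ij}+u_{ji}=\tfrac12\big(\|z_i-z_j\|^2-\|y_i-y_j\|^2\big). \tag{5}$$
To make this small, it is enough to balance the spreads of $y$ and $z$. We therefore shrink only the more spread out of the two, which costs the square root of shrinking both. When $S\asymp d$, doing so by Gaussian observations produces the exact function $R$.

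When $S\gg d$, balancing does not reach a fine enough scale, and we add a Fourier argument. Call $W$ a *weight for $\nu$* if $W_{ij}=\langle p_i,q_j\rangle\ge0$ for Euclidean vectors of norm at most one, and $\mathbb E_\nu W_{ij}\ge1/(8d)$.

**Proposition 5.** *For every $\varepsilon>0$ there are $C$ and $d_0$ such that the following holds for $d\ge d_0$ and $0<\rho\le1$. Let $\nu$ be a probability measure on finitely many pairs $x_i,\theta_i$ in the unit ball, not necessarily orthogonal. Then there are a set $I$ and a number $p\in(0,1]$ such that*
$$p\,\nu(I)\ge(\rho/C)^{(1/2+\varepsilon)d}$$
*and every weight $W$ for $\nu_I$ satisfies $\mathbb E_{\nu_I}[W_{ij}\mathbf 1\{|u_{ij}|\le\rho\}]\ge p$.*

## References

- Abeille, Faury, Calauzènes (2021). Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS.
- Bakhtiari, Ayoub, Robertson, Janz, Szepesvári (2026). Eluder dimension: localise it! arXiv:2601.09825.
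- Bombieri, Iwaniec (1986). On the order of $\zeta(1/2+it)$. Ann. Scuola Norm. Sup. Pisa.
- Braess, Dette (2007). On the number of support points of maximin and Bayesian optimal designs. Ann. Statist.
- Chaloner, Larntz (1989). Optimal Bayesian design applied to logistic regression experiments. J. Statist. Plann. Inference.
- A. Cohen, Pohoata, Zakharov (2024). Lower bounds for incidences. arXiv:2409.07658.
- M. Cohen, Lee, Musco, Musco, Peng, Sidford (2015). Uniform sampling for matrix approximation. ITCS.
- Dong, Ma, Van Roy (2019). On the performance of Thompson sampling on logistic bandits. COLT.
- Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA.
- Faury, Abeille, Calauzènes, Fercoq (2020). Improved optimistic algorithms for logistic bandits. ICML.
- Filippi, Cappé, Garivier, Szepesvári (2010). Parametric bandits: the generalized linear case. NeurIPS.
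- Guth, Solomon, Wang (2019). Incidence estimates for well spaced tubes. GAFA.
- Jun, Jain, Mason, Nassif (2021). Improved confidence bounds for the linear logistic model and applications to linear bandits. arXiv:2011.11222.
- Kiefer, Wolfowitz (1960). The equivalence of two extremum problems. Canad. J. Math.
- Langberg, Schulman (2010). Universal $\varepsilon$-approximators for integrals. SODA.
- Mason, Jun, Jain (2022). An experimental design approach for regret minimization in logistic bandits. arXiv:2202.02407.
- Mnih, Szepesvári, Audibert (2008). Empirical Bernstein stopping. ICML.
- Pohoata (2026). The sharp exponent for the minimal distance problem. arXiv:2607.20422.
- Rogers (1963). Covering a sphere with spheres. Mathematika.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.

# Supplementary Material

## A Impacts and Limitations

The results concern the worst arm set, and particular arm sets can be much easier. The lower bounds are non-asymptotic. The upper bounds require $d\ge d_0(\varepsilon)$, and our $d_0$ is large. We do not determine the polynomial factors in $d$, or the exact power of $S$ in a fixed dimension. We also give no efficient algorithm for computing $\lambda^\circ$.

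## B Related Work

Designs that are robust to an unknown logistic parameter were studied by Chaloner and Larntz (1989). Braess and Dette (2007) show that the support of such designs can grow without bound as the uncertainty increases. The quantity $\bar\ell$ is a total sensitivity in the sense of Langberg and Schulman (2010), and our rounding procedure is a form of sensitivity sampling.

Our hard arm sets are spherical packings with an intercept. Dong et al. (2019) use packings of this kind for regret lower bounds, and Bakhtiari et al. (2026) prove related lower bounds on the eluder dimension. We compute the exact rate of this construction and prove that it is optimal.

The closest geometric result is due to Cohen, Pohoata and Zakharov (2024). Given points in the unit square with a line through each, they show that a fraction $\gtrsim\rho^{3/2+\varepsilon}$ of the point–line pairs are within distance $\rho$. Pohoata (2026) shows that the exponent is sharp. Proposition 5 is a weighted, high-dimensional counterpart, and it does not imply the planar theorem.

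From Cohen, Pohoata and Zakharov we take the idea of rescaling to an extremal piece and then comparing scales by Fourier analysis. The comparison is the high-low method of Roth and of Guth, Solomon and Wang (2019). Our Fourier estimate is a Gaussian form of the double large sieve (Bombieri and Iwaniec 1986). Section E.2 uses stochastic localization (Eldan 2013), and Lemma 6 uses the leverage-capping idea of M. Cohen et al. (2015).

## C Proofs for Section 2

### C.1 Lower bounds

For a unit vector $w\in\mathbb R^{d-1}$, let
$$x_w=(1,w)/\sqrt2,\qquad\theta_w=S(1,-w)/\sqrt2 .$$
Then $x_{w'}^\top\theta_w=\frac S2(1-w^\top w')$. For uniform $w$, the first coordinate $w(1)$ has density at most $\frac12\sqrt d\,(1-t^2)^{(d-4)/2}$ on $[-1,1]$.By (3),
$$Z:=\mathbb Ee^{-S(1-w(1))/2}\le\sqrt d\,e^{-(d-4)R(S/d)}.$$

Let $K=\lceil1/(128Z)\rceil$. We claim that there are $K$ pairs $(x_i,\theta_i)$ of this form with
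$$\sum_{j\ne i}e^{-|x_j^\top\theta_i|}\le1/16\qquad\text{for every }i. \tag{6}$$
This is trivial if $K=1$. Otherwise $K\le1/(64Z)$, and we draw $2K$ independent uniform vectors $w$. In some outcome the average row sum is at most $2KZ$. At least $K$ rows then have sum at most $4KZ\le1/16$, and we keep $K$ of these indices.

Take $\mathcal X=\{x_1,\dots,x_K\}$. The matrix $M_{ij}=\dot\mu(x_j^\top\theta_i)$ is symmetric, with diagonal $1/4$ and off-diagonal row sums at most $1/16$. Hence every design $\lambda$ has an index $i$ with
$$\sum_j\lambda_jM_{ij}\le1/(3K). \tag{7}$$

**Proof of the lower bound in Theorem 1.** Testing with $v=\sqrt2e_1$ in (7) gives $\|x_i\|^2_{H_\lambda(\theta_i)^{-1}}\ge3K$. Thus $\bar\ell\ge\bar h\ge3K/16$.

For rounding, take $\lambda$ uniform, and suppose arm $j$ is pulled $n_j$ times. The $(1,1)$ entry of (2) requires $\sum_jn_jM_{ij}\ge n/(8K)$ for every $i$. Summed over the unpulled arms $i$, the left side is at most $n/16$. So at most $K/2$ arms are unpulled, and $\bar n\ge K/2$. ∎

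**Proof of Theorem 2(i).** Apply (7) to the expected sampling frequencies. Put $z=10\eta\le1$ and $\theta'=\theta_i-\sqrt2ze_1$, so that $\|\theta'\|\le S$. The means of $x_i$ under $\theta_i$ and $\theta'$ differ by $\frac12\tanh(5\eta)>2\eta$.

Every logit moves by $z$, so the KL divergence between the two experiments is at most
$$\frac{z^2}2\cdot e^z\cdot\frac n{3K}\le\frac{46\eta^2n}K.$$
By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Therefore $n\ge K\log(1/(4\delta))/(46\eta^2)$. ∎

### C.2 Upper bounds

Matrix inverses are taken on the span of $\mathcal X$.

**Proof of the upper bound in Theorem 1.** Consider triples $(x,\theta,v)$ with $x\in\mathcal X$, $\|\theta\|\le S$ and $v^\top x=1$. For fixed $\mathcal X$, the reciprocal of the value defining $\bar\ell$ is
$$\max_\lambda\inf_{(x,\theta,v)}\sum_{x'}\lambda_{x'}\frac{\dot\mu(x'^\top\theta)}{\dot\mu(x^\top\theta)}(v^\top x')^2\ \ge\ \inf_\nu\mathbb E_\nu\Big[\frac{\dot\mu(x_j^\top\theta_i)}{\dot\mu(x_i^\top\theta_i)}(v_i^\top x_j)^2\Big].$$
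Here $\nu$ ranges over finitely supported distributions on triples. To get the inequality, apply the minimax theorem and answer $\nu$ with its own $x$-marginal.

Define a configuration in $\mathbb R^{d+1}$ by
$$\tilde x=\big(x,\sqrt{1-\|x\|^2}\big),\qquad\tilde\theta=\big((\theta,0)-(x^\top\theta)\tilde x\big)/S,\qquad\tilde v=(v,0).$$
Since $|x_j^\top\theta_i|\le S|\tilde\theta_i^\top\tilde x_j|+|x_i^\top\theta_i|$, the ratio above is at least $e^{-S|\tilde\theta_i^\top\tilde x_j|}$. Theorem 4 now bounds $\bar\ell$, and hence $\bar h$.

For $\bar n$, draw $n$ arms independently from $\lambda'=0.9\lambda+0.1\lambda^\circ$. By (1), each summand of $H_n(\theta)$ is at most $10\bar\ell H_{\lambda'}(\theta)$.

We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). It concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, whose mean is $nI$. The smallest eigenvalue is at most $(1-\gamma)n$ with probability at most $de^{-\gamma^2n/(2B)}$. So for fixed $\theta$, the inequality $H_n(\theta)\succeq0.8\,nH_{\lambda'}(\theta)$ fails with probability at most $de^{-n/(500\bar\ell)}$.

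Take a union bound over a $0.1$-net of the parameter ball of size at most $(1+20S)^d$. Moving $\theta$ by $0.1$ changes each information matrix by a factor at most $e^{0.1}$, and $0.8\cdot0.9\cdot e^{-0.2}>1/2$. Therefore
$$\bar n\le1+500\,\bar\ell\,\big(\log d+d\log(1+20S)\big).$$
By (4), $1+S\le de^{2R(S/d)}$, so the extra factors are absorbed by changing $C$ and $\varepsilon$. ∎

**Proof of Theorem 2(ii).** Round $\lambda^\circ$ to $n\ge\bar n$ arms. Then $\dot\mu(x^\top\theta)^2\|x\|^2_{H_n(\theta)^{-1}}\le\bar\ell/(2n)$ for all $x$ and $\theta$.

Let $g(\theta)=\sum_k(y_k-\mu(x_k^\top\theta))x_k$, where the $y_k$ are the rewards. Choose any $\hat\theta$ in the parameter ball with $\|g(\hat\theta)\|^2_{H_n(\hat\theta)^{-1}}\le10d$. By Markov's inequality, $\theta_*$ meets this condition with probability at least $0.9$. We work on that event.

Put $D=\hat\theta-\theta_*$ and $J=\int_0^1\|D\|^2_{H_n(\theta_*+tD)}dt$. Because $\log\dot\mu$ is 1-Lipschitz, $\|D\|^2_{H_n(\theta)}\le(1+2S)J$ at both endpoints. Hence
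$$J=D^\top\big(g(\theta_*)-g(\hat\theta)\big)\le2\sqrt{10d(1+2S)J},$$
so $J\le40d(1+2S)$. Integrating along the segment and applying Cauchy–Schwarz gives, for every arm,
$$|\mu(x^\top\hat\theta)-\mu(x^\top\theta_*)|^2\le\frac{\bar\ell J}{2n}\le\frac{20d(1+2S)\bar\ell}n.$$
Choose $n$ to make this at most $\eta^2$. Repeat $O(\log(1/\delta))$ times and report the median for each arm. ∎

## D Proofs for Section 3

A probe ends once $2B_x<\mu(U)-\mu(L)$, since an arm that is not rejected is then accepted. This proves the bound on the number of pulls per probe.

Applied to the previous pull, the same fact shows that $c_N/N$ is at least a positive constant when a probe ends. Since $\mu(L_x)\le\max\{1/2,1-B_x\}$, we always have $L_x\le\Gamma$ for a constant $\Gamma=\Gamma(L,U)>0$.

**Proof of Theorem 3(i).** Suppose that $n$ iterations contain a rejection, and let $x_i$ be an arm rejected in iteration $i$. For $i\ge2$ this arm survived the previous elimination. So some $\vartheta_i\in C_{i-1}$ satisfies
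$$|x_i^\top\vartheta_i|<L/r,\qquad|x_j^\top\vartheta_i|>L\quad\text{for all }j<i.$$
Set $\theta_1=0$, $\theta_i=\vartheta_i/S$ and $\rho=\min\{1,(L-L/r)/S\}$. Then $|u_{ij}|>\rho$ whenever $j<i$.

Apply Proposition 5 to the uniform measure. If $|I|\ge2$, let $W_{ij}$ indicate that $i$ is in the later half of $I$ and $j$ is in the earlier half. This is a weight, and it vanishes whenever $|u_{ij}|\le\rho$, which is a contradiction. So $|I|=1$ and $n\le(C/\rho)^{(1/2+\varepsilon)d}$. The number of probes per iteration is absorbed into $C$. ∎

**Proof of Theorem 3(ii).** Take a maximal $\sqrt{8\Gamma/S}$-separated subset of the unit ball of $\mathbb R^{d-2}$, and lift it to unit vectors $w_i\in\mathbb R^{d-1}$. By volume, it has at least $(S/(8\Gamma))^{(d-2)/2}$ points. Use the arms $x_i=x_{w_i}$ of Section C.1 and the parameter $\theta_*=Se_1$.

When the confidence intervals are correct, every probed arm has $U_x\ge S/\sqrt2>U$, so none is accepted. The parameter $\vartheta_i=\theta_{w_i}/2$ satisfies $x_i^\top\vartheta_i=0$. For every probed $j\ne i$, it also satisfies
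$$x_j^\top\vartheta_i=\tfrac S8\|w_i-w_j\|^2\in[\Gamma,S/2]\subset[L_{x_j},U_{x_j}].$$
So $\vartheta_i$ remains in $C_m$, and $x_i$ remains active, until $x_i$ itself is probed. ∎

## E Proofs for Section 4

We repeatedly use one fact about caps. If $\|w\|\le1$ and $\omega>0$, the set
$$\{y:\|y-y_0\|^2\le\alpha,\ w^\top(y-y_0)>\omega\}$$
lies in the ball of squared radius $\alpha-\omega^2$ about $y_0+\omega w$. When the points of interest lie in the unit ball, we may project any center onto the unit ball, since this does not increase distances.

### E.1 Two lemmas

**Lemma 6.** *Every configuration has a weight with $W_{ij}\le(v_i^\top x_j)^2$.*

**Proof.** Choose $\gamma>0$ with $\gamma\|v_i\|^2\le1/(4d)$ for all $i$. By Brouwer's theorem there are $m_j\in[0,1]$ with
$$m_j=\min\{1,2d/\|x_j\|^2_{\Sigma^{-1}}\},\qquad\Sigma=\gamma I+\sum_j\nu_jm_jx_jx_j^\top.$$
Since $\sum_j\nu_jm_j\|x_j\|^2_{\Sigma^{-1}}\le d$, the indices with $m_i=1$ have mass at least $1/2$. For these indices, $1=(v_i^\top x_i)^2\le2d\|v_i\|_\Sigma^2$. Define
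$$W_{ij}=\mathbf 1\{m_i=1\}\frac{m_j(v_i^\top x_j)^2}{2d\|v_i\|_\Sigma^2}\le(v_i^\top x_j)^2.$$
This is the squared inner product of $\mathbf 1\{m_i=1\}\Sigma^{1/2}v_i/\|v_i\|_\Sigma$ and $\sqrt{m_j/(2d)}\,\Sigma^{-1/2}x_j$. Both vectors have norm at most one, so their tensor squares give the required factorization. Finally, if $m_i=1$, then
$$\sum_j\nu_jW_{ij}=\frac{\|v_i\|_\Sigma^2-\gamma\|v_i\|^2}{2d\|v_i\|_\Sigma^2}\ge\frac1{4d}.\qquad∎$$

Because $W_{ij}\le1$, it follows that
$$\mathbb E_\nu[(v_i^\top x_j)^2\mathbf 1_E]\ge\frac1{16d}\quad\text{for every set $E$ of pairs of probability at least }1-\frac1{16d}. \tag{8}$$

**Lemma 7.** *Let $0<\omega<1$ and $d\ge1/\omega$. Every configuration has a set $I$ with $\nu(I)\ge(400d)^{-2/\omega^2}$, and numbers $\alpha,\beta\in\omega\mathbb Z\cap[0,2]$, with the following properties.*

*(a) On $I$, the $y_i$ lie in a ball of squared radius $\alpha$, and the $z_i$ lie in a ball of squared radius $\beta$.*

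*(b) With probability at least $1-1/(16d)$ under $\nu_I\otimes\nu_I$,*
$$\|y_i-y_j\|^2=2\alpha+O(\omega),\quad\|z_i-z_j\|^2=2\beta+O(\omega),\quad u_{ij}=\tfrac12(\beta-\alpha)+O(\omega).$$

*(c) If all the $y_i$ lie in a ball of squared radius $B$, then $\alpha\le B+O(\omega)$. The same holds for $z$ and $\beta$.*

**Proof.** Let $q=1/(400d)$. Over centers $y_0,z_0$ in the unit ball and $\alpha,\beta\in[0,1]$, maximize $\nu(I)q^{(\alpha+\beta)/\omega^2}$, where
$$I=\{i:\|y_i-y_0\|^2\le\alpha,\ \|z_i-z_0\|^2\le\beta\}.$$
Comparison with the whole set gives the bound on $\nu(I)$. By maximality, the set $\{\|y-y_0\|^2\le\alpha-\omega^2\}$ has $\nu_I$-mass at most $q$. So does every cap $\{w^\top(y-y_0)>\omega\}$ with $\|w\|\le1$. The same statements hold for $z$.

Put $x_0=(y_0+z_0)/\sqrt2$ and $\theta_0=(y_0-z_0)/\sqrt2$, and expand
$$\|y_i-y_j\|^2=\|y_i-y_0\|^2+\|y_j-y_0\|^2-2(y_i-y_0)^\top(y_j-y_0),$$
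$$u_{ij}=\theta_0^\top x_0+\theta_i^\top(x_j-x_0)+(\theta_i-\theta_0)^\top x_0.$$
Conditioning on one index at a time, each of the two distance estimates fails with probability at most $4q$. Each of $u_{ij}$ and $u_{ji}$ equals $\theta_0^\top x_0+O(\omega)$ except with probability $8q$. Since $24q\le1/(16d)$, identity (5) gives (b).

Part (c) follows from (b), because $\mathbb E_{\nu_I}\|y_i-y_j\|^2\le2B$. Finally, round $\alpha$ and $\beta$ up to multiples of $\omega$. ∎

Say that a configuration has *spread at most $M$* if its $y_i$ lie in one ball of squared radius $M$ and its $z_i$ lie in another. For such a configuration, Lemma 7 and (8) give
$$\mathcal E(\nu)\ge\frac{(400d)^{-4/\omega^2}}{16d}\,e^{-S(M/2+O(\omega))}. \tag{9}$$

### E.2 The proportional regime

**Lemma 8.** *If $0\le t\le t_*=t(s)$, then $-\frac12\log(1-t)+R(s(t_*-t))\le R(s)$.*

**Proof.** Let $t'=(t_*-t)/(1-t)\in[0,t_*]$, so that $(1-t)(1-t')=1-t_*$. Let $c=\frac s2(1-t_*)=t_*/(1+t_*)$. Using $t'$ in (3), it suffices to show
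$$ct'-\tfrac12\log(1+t')\le c-\tfrac12\log(1+t_*).$$
The left side is convex in $t'$. The inequality holds at $t'=t_*$, and it holds at $t'=0$ because $c\ge t_*/2$. ∎

**Lemma 9.** *Fix $s>0$ and take $S=sd$. For $M\in[0,1]$, let*
$$\Phi(M)=\limsup_{d\to\infty}\ \sup_{\nu\text{ of spread at most }M}\ -\tfrac1d\log\mathcal E(\nu).$$
*Then $\Phi(M)\le R(sM)$.*

**Proof.** Fix $M>0$ and a large integer $k$. Put $t_*=t(sM)$, $\omega=t_*/k$ and $t_l=l\omega$ for $0\le l\le k$. Constants in $O(\omega)$ may depend on $s$ and $M$. All estimates are uniform in $\nu$ as $d\to\infty$. Center and rescale the $y_i$ to $\bar y_i=(y_i-y_0)/\sqrt M$, so that $\|\bar y_i\|\le1$.

**Step 1. Gaussian observations.** Draw $i\sim\nu$, and then $g_k\sim N(\sqrt{t_kd}\,\bar y_i,(1-t_k)I)$. Given $g_l$, draw
$$g_{l-1}\sim N\big(\sqrt{t_{l-1}/t_l}\,g_l,\ (1-t_{l-1}/t_l)I\big).$$
Then $g_l=\sqrt{t_ld}\,\bar y_i+\sqrt{1-t_l}\,\xi_l$, where $\xi_l$ is standard Gaussian and independent of $i$.

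Let $Q$ be the law of the same chain started from $g_k\sim N(0,I)$. Given $i$, the vector $G_l=(g_1,\dots,g_l)$ has density
$$\Lambda_l(i)=(1-t_l)^{-d/2}\exp\big(\tfrac12\|g_l\|^2-\tfrac12\|\xi_l\|^2\big)$$
with respect to $Q$.

Let $T_l$ be the event that $|\|\xi_l\|^2-d|\le\omega d$ and $|\xi_l^\top\bar y_i|\le\omega\sqrt d$. It fails with probability exponentially small in $d$. On $T_l$, expanding the squares gives
$$\big\|\bar y_i-\sqrt{t_l/d}\,g_l\big\|^2\le1-t_l+O(\omega),\qquad\Lambda_l(i)\le(1-t_l)^{-d/2}e^{O(\omega)d}. \tag{10}$$

**Step 2. Nested events.** We construct events $A_0\supset\dots\supset A_k$, each of probability at least $d^{-C(\omega)}$, where $A_l$ is determined by $(i,G_l)$.

Obtain $A_0$ and $(\alpha_0,\beta_0)$ by applying Lemma 7 to $\nu$. Replacing every $\theta_i$ by $-\theta_i$ exchanges $y$ and $z$, so we may assume from the outset that $\beta_0\le\alpha_0$.

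Given $A_{l-1}$, apply Lemma 7, for each value of $G_l$, to the law of $i$ conditioned on $G_l$ and $A_{l-1}\cap T_l$. There are finitely many possible outputs $(I,\alpha,\beta)$, so they can be selected measurably. Keep the outcomes in $A_{l-1}\cap T_l$ for which $i$ lies in the selected set. Among these, keep those with the most likely pair $(\alpha,\beta)$. Call the resulting event $A_l$ and the pair $(\alpha_l,\beta_l)$.

Each step loses only a polynomial factor in probability. The law of $i$ given $G_l$ and $A_l$ satisfies (a) and (b) with the deterministic pair $(\alpha_l,\beta_l)$. By (c) and (10),
$$\alpha_l\le M(1-t_l)+O(\omega),\qquad\beta_l\le\beta_{l-1}+O(\omega). \tag{11}$$

**Step 3. Returning to $\nu$.** Let $l$ be the first index with $\beta_l\ge M(t_*-t_l)$. It exists because $t_k=t_*$. We now drop the subscript $l$, and write $\nu_G$ for the law of $i$ given $G$ and $A$. Define
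$$\mathcal K_{ij}=\mathbb E_Q[\Lambda(i)\Lambda(j)\mathbf 1_A(i,G)\mathbf 1_A(j,G)].$$
The normalizing constant $Z_G=\sum_i\nu_i\Lambda(i)\mathbf 1_A(i,G)$ of $\nu_G$ has $Q$-mean $\mathbb P(A)$. So for every $F_{ij}\ge0$,
$$\mathbb E_\nu[F\mathcal K]=\mathbb E_Q[Z_G^2\,\mathbb E_{\nu_G}F]\ge\mathbb P(A)^2\inf_{G:Z_G>0}\mathbb E_{\nu_G}F. \tag{12}$$

We have two upper bounds on $\mathcal K$. From (10) and $\mathbb E_Q\Lambda(i)=1$,
$$\tfrac1d\log\mathcal K_{ij}\le-\tfrac12\log(1-t)+O(\omega). \tag{13}$$
Dropping the indicators and computing the Gaussian integral gives
$$\begin{aligned}\tfrac1d\log\mathcal K_{ij}&\le-\tfrac12\log(1-t^2)+\frac{2t\,\bar y_i^\top\bar y_j-t^2(\|\bar y_i\|^2+\|\bar y_j\|^2)}{2(1-t^2)}\\&\le-\tfrac12\log(1-t^2)+\frac t{1-t^2}\Big(1-t-\frac{\|y_i-y_j\|^2}{2M}\Big).\end{aligned} \tag{14}$$

**Case 1. $\beta\le\alpha$.** Take $F_{ij}=(v_i^\top x_j)^2e^{-S|u_{ij}|}$ on the pairs satisfying (b), and $F_{ij}=0$ elsewhere. By (8), (12) and (14),
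$$-\tfrac1d\log\mathcal E(\nu)\le\tfrac s2(\alpha-\beta)-\tfrac12\log(1-t^2)+\frac t{1-t^2}\Big(1-t-\frac\alpha M\Big)+O(\omega)+o(1).$$
We have $t/(1-t^2)\le t_*/(1-t_*^2)=sM/2$, and the last bracket is at least $-O(\omega)$ by (11). So, up to $O(\omega)+o(1)$, the right side is at most
$$\tfrac s2\big(M(1-t)-\beta\big)-\tfrac12\log(1-t_*^2)\le R(sM).$$
The last step uses $\beta\ge M(t_*-t)$.

**Case 2. $\beta>\alpha$.** Then $l\ge1$. By the minimality of $l$ and (11), every $\nu_G$ has spread at most $M_l=M(t_*-t_l)+O(\omega)$. Take $F_{ij}=(v_i^\top x_j)^2e^{-S|u_{ij}|}$ in (12). With (13), this gives
$$-\tfrac1d\log\mathcal E(\nu)\le-\tfrac12\log(1-t)+\Phi(M_l)+O(\omega)+o(1).$$
By Lemma 8, the right side is at most $R(sM)+[\Phi(M_l)-R(sM_l)]+O(\omega)+o(1)$.

**Step 4. Conclusion.** Let $D(M)=\sup_{M'\le M}(\Phi(M')-R(sM'))_+$ and $\chi=(1+t(s))/2<1$. For large $k$, every $M_l$ is at most $\chi M$. Letting $d\to\infty$ and then $k\to\infty$ in the two cases gives $\Phi(M)-R(sM)\le D(\chi M)$. Hence $D(M)\le D(\chi M)$ for all $M$. By (9), $D(M)\le sM/2$. Iterating gives $D=0$. ∎

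### E.3 Proof of Proposition 5

Assume $\varepsilon<1/2$, and put $\sigma=(1/2+\varepsilon)d$. We prove the statement with $p\,\nu(I)\ge(\rho/5)^\sigma$, and with the threshold $C\rho^{1-\varepsilon}$ in place of $\rho$. The proposition follows by changing $\rho$ and $\varepsilon$.

We choose constants in the following order, all depending only on $\varepsilon$.

- Take $0<\omega\le1/256$ with $150(5\omega)^{\varepsilon/3}\le1/2$.
- Take $0<\rho_0\le\omega/4$ with $\rho_0^{1-\varepsilon}\le\omega$ and $\rho_0^\varepsilon\le1/8$.
- Take $d$ sufficiently large.

**Step 1. An extremal piece.** A *chart of scale $V$* on a set $I$ is a representation
$$u_{ij}=V\big(c_j-c_i+b_i^\top(a_j-a_i)\big),\qquad\|a_i\pm b_i\|\le1,\quad|c_i|\le1\qquad(i,j\in I),$$
with $a_i,b_i\in\mathbb R^d$. In particular $\|a_i\|,\|b_i\|\le1$ and $|u_{ij}|\le4V$. The whole index set has a chart of scale 4, given by $a=x/2$, $b=\theta/2$ and $c=0$.

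Among charts with $\rho\le V\le4$, choose one that maximizes $\nu(I)V^{-\sigma}$. It exists by compactness, and $\nu(I)\ge(V/4)^\sigma$. Let $\bar\rho=\rho/V$. If $\bar\rho>\rho_0$, then every pair in $I$ has $|u_{ij}|\le4\rho/\rho_0$, and $p=1/(8d)$ works. So assume $\bar\rho\le\rho_0$.

Suppose that on $J\subset I$ we can write $a_i=a_0+\alpha a_i'$ and $b_i=b_0+\beta b_i'$, where $\|b_0\|\le1$, $\|a_i'\pm b_i'\|\le1$ and $\alpha\beta\ge\bar\rho$. Then
$$\nu_I(J)\le3(\alpha\beta)^{\sigma-1}. \tag{15}$$
This is trivial if $\alpha\beta\ge1$. Otherwise, split the range $[-2,2]$ of $c_i+b_0^\top a_i$ into at most $3/(\alpha\beta)$ intervals of length $2\alpha\beta$. Each resulting part of $J$ has a chart of scale $\alpha\beta V$. By maximality, each has $\nu_I$-mass at most $(\alpha\beta)^\sigma$.

Taking $(\alpha,\beta)=(2t,2)$ or $(2,2t)$ shows that every ball $B$ of radius $t\ge\bar\rho/4$ satisfies
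$$\nu_I(a\in B)\le3(4t)^{\sigma-1},\qquad\nu_I(b\in B)\le3(4t)^{\sigma-1}. \tag{16}$$

**Step 2. Most pairs are incident at a coarse scale.** By Rogers (1963), for $d\ge9$ and $t<1$, the unit ball is covered by $Cd^{5/2}t^{-d}$ balls of radius $t$, with $C$ absolute. Cover the range of $a-b$ in this way, and apply (15) with $\alpha=\beta=t=\sqrt{1-\omega^2}$. It follows that $a+b$ lies in any given ball of radius $\sqrt{1-\omega^2}$ with $\nu_I$-probability at most
$$3Cd^{5/2}(1-\omega^2)^{\varepsilon d-1}.$$
This is exponentially small in $d$. The same holds for $a-b$.

Apply this bound to caps and to balls centered at the origin. Outside an exponentially small fraction of pairs, we obtain
$$|b_i^\top a_j|\le\omega,\qquad4|b_i^\top a_i|=\big|\|a_i+b_i\|^2-\|a_i-b_i\|^2\big|\le\omega^2.$$
Choose $I'\subset I$ with $\nu_I(I')\ge\omega/3$ on which $c_i$ varies by at most $\omega$. This is the set we output, and we write $P=\nu_{I'}$.

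Let $W$ be any weight for $P$. Define a measure on $\mathbb R$, of total mass at most one, by
$$\Psi(E)=\mathbb E_P[W_{ij}\mathbf 1\{u_{ij}/V\in E\}].$$
All but an exponentially small fraction of pairs have $|u_{ij}|\le3\omega V$, so
$$\Psi([-3\omega,3\omega])\ge1/(16d). \tag{17}$$

**Step 3. Fourier decay.** We claim that $\hat\Psi(\tau)=\int e^{\mathrm i\tau u}d\Psi(u)$ satisfies
$$|\hat\Psi(\tau)|\le50^d(d/|\tau|)^{\varepsilon d-1}\qquad\text{for }d\le|\tau|\le T:=d/\bar\rho. \tag{18}$$
Assume $\tau>0$. Choose $\zeta\in[\tau,2\tau]$ with $\tau=\zeta/(1+t^2)$, where $t=d/\zeta\in[\bar\rho/2,1]$. Let $\gamma$ be the density of $N(0,(t^2/d)I)$. A Gaussian integral gives
$$e^{\mathrm i\tau a^\top b}=\chi(a)\chi(b)\iint e^{\mathrm i\zeta\xi^\top\xi'}\gamma(\xi-a)\gamma(\xi'-b)\,d\xi\,d\xi',$$
where $\chi(a)=(1+t^2)^{d/4}\exp\big(d\|a\|^2/(2+2t^2)\big)\le2^d$.

Write $W_{ij}=\langle p_i,q_j\rangle$, and define the vector-valued functions
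$$F_a(\xi)=\sum_jP_j\,q_je^{\mathrm i\tau c_j}\chi(a_j)\gamma(\xi-a_j),$$
$$F_b(\xi')=\sum_iP_i\,p_ie^{-\mathrm i\tau(c_i+b_i^\top a_i)}\chi(b_i)\gamma(\xi'-b_i).$$
Then $\hat\Psi(\tau)=\iint e^{\mathrm i\zeta\xi^\top\xi'}F_b(\xi')^\top F_a(\xi)\,d\xi\,d\xi'$. By Plancherel's theorem,
$$|\hat\Psi(\tau)|\le(2\pi/\zeta)^{d/2}\|F_a\|_2\|F_b\|_2.$$

The norm $\|F_a(\xi)\|$ is at most $2^d$ times the probability density $\sum_jP_j\gamma(\xi-a_j)$. We bound the supremum of this density by applying (16) to the balls of radius $nt$ about $\xi$. This gives
$$\|F_a\|_2^2\le4^d\Big(\frac d{2\pi t^2}\Big)^{d/2}\sum_{n\ge1}e^{-d(n-1)^2/2}\,\frac9\omega(4nt)^{\sigma-1}\le\frac9\omega\,48^d\Big(\frac d{2\pi t^2}\Big)^{d/2}t^{\sigma-1}.$$
Here we used $\sigma\le d$ and $\sum_nne^{-(n-1)^2/2}<3$. The same bound holds for $F_b$. Since $\zeta=d/t$, we obtain $|\hat\Psi(\tau)|\le(9/\omega)48^dt^{\varepsilon d-1}$, which proves (18).

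**Step 4. From the coarse scale to the fine scale.** Let $\phi$ be the probability density proportional to
$$\Big(\frac{\sin(u/(2\bar\rho))}{u/(2\bar\rho)}\Big)^{2d}.$$
Its Fourier transform is supported in $[-T,T]$, so $\phi(0)\le T$. Hence
$$\phi(u)\le T\min\{1,(2\bar\rho/|u|)^{2d}\},\qquad\int_{-\omega}^\omega\phi\ge\tfrac12. \tag{19}$$

Let $f=\Psi*\phi\ge0$. By (17) and (19), $\int_{-4\omega}^{4\omega}f\ge1/(32d)$. So $f(u_0)\ge1/d$ for some $|u_0|\le4\omega$. With $m=\lfloor\varepsilon d/2\rfloor$, Fourier inversion and (18) give
$$\frac{\|f^{(m)}\|_\infty}{m!}\le\frac{50^dd^{m+1}}{m!}\le d(50e)^d\le150^d.$$

Put $\rho_1=\bar\rho^{1-\varepsilon}\le\omega$. Interpolate $f$ at $m$ equally spaced nodes from $-\rho_1$ to $\rho_1$. At $u_0$, the Lagrange remainder is at most $150^d(5\omega)^m\le2^{-d}$. The absolute values of the Lagrange coefficients sum to at most
$$\frac{(5\omega(m-1)/\rho_1)^{m-1}}{(m-1)!}\le(5e\omega/\rho_1)^{m-1}\le\bar\rho^{-m}.$$
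So some node $u_1$ has $f(u_1)\ge\bar\rho^m/(2d)$.

On the other hand, (19) gives $f(u_1)\le T\,\Psi([-2\rho_1,2\rho_1])+T(2\bar\rho^\varepsilon)^{2d}$. Since $(2\bar\rho^\varepsilon)^{2d}\le2^{-d}\bar\rho^{m+1}$, we conclude that
$$\Psi([-2\rho_1,2\rho_1])\ge\frac{\bar\rho^{m+1}}{4d^2}\ge\frac{\bar\rho^\sigma}{4d^2}=:p.$$
Finally, $2V\rho_1\le8\rho^{1-\varepsilon}$, and
$$p\,\nu(I')\ge\frac{\omega}{12d^2}(\rho/4)^\sigma\ge(\rho/5)^\sigma.\qquad∎$$

### E.4 Proof of Theorem 4

Let $s=S/d$. We treat three ranges, with thresholds $s_0<s_1$ depending only on $\varepsilon$.

**Case 1. $s\le s_0$.** Apply (9) with $M=1$. By (4), $s(1/2+O(\omega))\le(1+\varepsilon)R(s)$ when $\omega$ and $s_0$ are small enough.

**Case 2. $s\ge s_1\ge1$.** Let $F_{ij}=(v_i^\top x_j)^2\mathbf 1\{|u_{ij}|\le1/s\}$, so that $\mathcal E(\nu)\ge e^{-d}\,\mathbb E_\nu F$. The set
$$B=\Big\{i:\sum_j\nu_jF_{ij}\le2\,\mathbb E_\nu F\Big\}$$
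has mass at least $1/2$. Apply Proposition 5 to $\nu_B$, with $\rho=1/s$ and $\varepsilon/4$ in place of $\varepsilon$. On the resulting set $I$, use the weight from Lemma 6. Some $i\in I$ then satisfies
$$2\,\mathbb E_\nu F\ge\sum_{j\in I}\nu_jF_{ij}\ge p\,\nu(I)\ge\tfrac12(Cs)^{-(1/2+\varepsilon/4)d}.$$
Since $R(s)\ge\frac12\log s$, the claim follows when $s_1$ is large enough.

**Case 3. $s_0\le s\le s_1$.** Apply Lemma 9 with $M=1$ at each point of a sufficiently fine finite grid in $[s_0,s_1]$. The energy $\mathcal E(\nu)$ decreases in $S$, and $R$ is continuous and positive on this interval. So $\mathcal E(\nu)\ge e^{-(1+\varepsilon)dR(s)}$ holds throughout the interval for all large $d$. ∎
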